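# Minimax Regret Under Adversarial Perturbations With $b$ Protected Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online algorithms that tolerate perturbations of their state usually rely on some part of the machine being error-free. We ask how large this part must be. A player has $b$ protected bits and unlimited exposed memory. On up to $k$ of $T$ rounds, an adversary may overwrite the exposed memory and the current decision. The player knows $T$, $k$ and the round number, and its opponents can read its whole state. We determine the minimax expected regret up to constant factors, for all $b$ and all $k\le T$, in three games. For convex 1-Lipschitz losses on the Euclidean unit ball in $\mathbb R^d$, it is $\sqrt T+k+\sqrt{kT\,2^{-b/d}}$, with constants independent of $d$. For general 1-Lipschitz losses on $[0,1]^d$ with $d$ fixed, it is $\sqrt T+k+\sqrt{kT}\,(1+b)^{-1/d}$. We also solve the game with $N$ actions and a Kullback–Leibler ball of comparators of radius at least $\ln 2$. In each game, it is optimal up to constants to protect a quantized copy of the algorithm's state.

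**Index Terms**—Adversarial perturbations, faulty memory, minimax regret, online optimization, unequal error protection.

## I. INTRODUCTION

We study a repeated game in which a player faces two opponents. Nature selects loss functions, and an adversary occasionally tampers with the player's memory. Donmez, Raginsky and Singer [1] introduced such a game, with unreliable nanoscale hardware as a motivating application. They showed that overwriting the distribution of the Weighted Average Algorithm can ruin its performance. They then repaired the algorithm by averaging its two most recent distributions.

That repair uses a resource which their analysis does not count. The averaging stage is assumed to be error-free, and one of its two inputs is always an intact probability density. In hardware, reliable storage is the expensive part. It is therefore natural to ask what regret can be guaranteed when only $b$ bits are beyond the adversary's reach, and what those bits should contain.

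There are many candidates, including a checksum, a count of suspected faults, a sample from the current distribution, and a summary of past losses. We allow all of them. The player is an arbitrary randomized machine with $b$ protected bits, unlimited exposed memory and a reliable clock. It knows the horizon $T$ and the perturbation budget $k$. The opponents can read the protected bits but cannot write to them.

We obtain the following rates, with matching upper and lower bounds.

| Game | Minimax regret | Constants |
|---|---|---|
| Convex Lipschitz losses on the unit ball of $\mathbb R^d$ | $\sqrt T+k+\sqrt{kT\,2^{-b/d}}$ | universal |
| $N$ actions, KL ball of radius $r\in[\ln2,\ln N]$ | $\min\{T,\sqrt{rT}+k+\sqrt{kT\psi}\}$ | universal |
| Lipschitz losses on $[0,1]^d$, KL ball of radius $r\ge\ln 2$ | $\sqrt T+k+\sqrt{kT}(1+b)^{-1/d}$ | depend on $d$ |

Here
$$\psi=2^{-b/(N-1)}\min\Big\{r,\ \ln\Big(2+\frac N{b+1}\Big)\Big\}.\tag{1}$$

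In each row, the term containing $kT$ is the cost of exposed memory. With convex losses, every $d$ protected bits halve the effective number of memory faults. For $k\le\sqrt T$, about $d\log_2k$ bits are necessary and sufficient to restore the fault-free rate. With the nonconvex losses allowed in [1], the same goal takes on the order of $k^{d/2}$ bits.

The algorithms are simple, and our main contribution is the lower bound. The difficulty is that the player may rewrite its protected bits on every round, using exposed memory that is corrupted only rarely. Treating each fault as a $b$-bit bottleneck leads to the factor $2^{-2b/d}$ in place of $2^{-b/d}$ (Remark 3). To reach the correct exponent, we study mixtures of continuation games, each with its own comparator and perturbation budget. We charge a perturbation only to the part of the mixture on which two candidates differ. Doing this at many scales at once gives constants that are free of the dimension.

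### A. Related Work

The closest work is [1], which gives a regret upper bound for one algorithm under nonconsecutive perturbations. Our model differs by counting the error-free storage and by permitting perturbations at any times. Work on corrupted online learning [2]–[4] perturbs the losses or the feedback and leaves the memory intact.

A small safe memory beside a large corruptible one is the setting of the faulty-memory model of Finocchi and Italiano [5], who study sorting and searching. Placing significant bits in more reliable cells is an established hardware technique [6]. Qiao et al. [7] bound the extra iterations caused by perturbing a convergent method in terms of the perturbation sizes, and they design checkpoints that keep these sizes small. Our upper bounds follow the same principle. We know of no earlier result showing that it is optimal among all uses of the reliable memory.

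Learning with limited *total* memory goes back at least to Hellman and Cover [8]. Memory–regret tradeoffs for expert advice were developed in [9]–[12]. In particular, Peng and Zhang [10] show that sublinear regret needs memory linear in the number of experts against a strong adaptive adversary. Those lower bounds do not apply here, because our player has unlimited memory between faults.

Our algorithms are built from online gradient descent [13], potential-based forecasting [14] with a normalization in the style of NormalHedge [15], and chaining on a tree [16]. Our lower bound describes a state by its vector of regret guarantees, a viewpoint related to the Pareto regret frontier of Koolen [17].

### B. Organization of the Paper

Section II defines the games, and Section III gives the algorithms. Section IV states the main theorem and proves the lower bounds. Section V concludes. Three auxiliary proofs appear in the appendices.

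## II. PROBLEM SETUP AND PRELIMINARIES

In this section, we define the protocol and record two elementary estimates. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. Subscripts indicate any dependence on parameters.

A *$b$-bit player* has a state $w=(s,z)$, where $s\in\{0,1\}^b$ is protected and $z$ is exposed. The player chooses the space in which $z$ lies and a fixed initial state. Round $t=1,\dots,T$ proceeds as follows.

1. Knowing the state and the history, the opponents choose a loss function $\ell_t$ and decide whether to perturb the round. At most $k$ rounds are perturbed. On a perturbed round, they replace $z$ by any value.
2. The player draws a decision $X_t$ from a distribution determined by $(t,s,z)$. On a perturbed round, the opponents may also replace $X_t$ by any decision.
3. The loss $\ell_t(X_t)$ is incurred. The player draws its next state from a distribution determined by $t$, $s$, $z$, $\ell_t$ and the decision it drew.

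The player is not told which rounds are perturbed. All spaces are standard Borel, the player's rules are Borel kernels, and the opponents use universally measurable strategies. The usual finite-horizon dynamic programming principle therefore holds [18, Ch. 8].

Write $\langle\ell,P\rangle=\int\ell\,dP$. For a comparison class $\mathcal U$ of distributions on the decision set, the minimax regret is
$$R(T,k,b)=\inf_{\text{player}}\ \sup_{P\in\mathcal U}\ \sup_{\text{opponents}}\ \mathbb E\sum_{t=1}^T\big(\ell_t(X_t)-\langle\ell_t,P\rangle\big).$$
As in [1], we use Kullback–Leibler balls as comparison classes. Let $\mathcal U_r=\{P:\mathrm{KL}(P\,\|\,\mathrm{uniform})\le r\}$. We consider three games.

- **Convex game.** Decisions lie in the Euclidean unit ball of $\mathbb R^d$, losses are convex and 1-Lipschitz, and comparators are points of the ball.
- **Finite game.** There are $N\ge2$ decisions, losses lie in $[-1,1]^N$, and $\mathcal U=\mathcal U_r$ with $\ln2\le r\le\ln N$.
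- **Lipschitz game.** Decisions lie in $[0,1]^d$, losses are 1-Lipschitz in the Euclidean norm, and $\mathcal U=\mathcal U_r$ with $\ln 2\le r\le\infty$.

*Remark 1:* Suppose the state update is deterministic and ignores the sampled decision, as in [1] and in all our algorithms. Then the state sequence is a function of the opponents' moves, so they lose nothing by fixing their moves in advance. For such players, our lower bounds hold against oblivious opponents.

**Lemma 1:**

(a) For $q\ge0$, at most $\exp(2\sqrt{2Nq})$ vectors in $\mathbb Z^N$ have $\ell_1$ norm at most $q$.

(b) If $Z_1,\dots,Z_J$ are independent sums of $n$ fair signs and $J\ge11$, then $\mathbb E\max_iZ_i\ge c\min\{n,\sqrt{n\ln J}\}$.

*Proof:* Both estimates are standard, and Appendix A gives short proofs. ∎

We also use Khintchine's inequality $\mathbb E|Z_1|\ge\sqrt{n/2}$, and the fact that $(1+2/\theta)^d$ balls of radius $\theta$ cover the unit ball of $\mathbb R^d$.

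## III. ONLINE OPTIMIZATION WITH PROTECTED BITS

In this section, we apply one device to all three games. Partition the state space of a deterministic update rule into at most $2^b$ cells. Keep the state in exposed memory and the index of its cell in protected memory. At the start of each round, if the exposed value is not in the indexed cell, replace it by a fixed point of that cell. A perturbation can then move the state only within its cell. We call this *cell protection*.

### A. Protected Gradient Descent

The unit ball has a partition into at most $2^b$ cells of diameter at most $6\cdot2^{-b/d}$. Indeed, put $\theta=3\cdot2^{-b/d}$. If $\theta\le1$, use the covering above, and otherwise use a single cell.

Apply cell protection to projected subgradient descent with step size $\eta$. An update from $x$ to $x'$ satisfies
$$\ell(x)-\ell(u)\le\frac{|x-u|^2-|x'-u|^2}{2\eta}+\frac\eta2$$
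for every $u$ in the ball [13]. A perturbation increases $|x-u|^2$ by at most $24\cdot2^{-b/d}$, and replacing a decision costs at most $2$. Summing over rounds and optimizing $\eta$ gives
$$R(T,k,b)\le2\sqrt{T(1+6k2^{-b/d})}+2k.\tag{2}$$

### B. A Protected Weighted Average Algorithm

The log-weights of the Weighted Average Algorithm range over an unbounded set, so we use a variant with a compact state space. Let
$$\Phi(y)=e^y-1-y,\qquad \mathcal Y=\Big\{y\in[0,\infty)^N:\sum_i\Phi(y_i)=N\Big\}.$$

> **Algorithm 1.** Fix $\eta\in(0,1/18]$, a partition of $\mathcal Y$ and any initial $y\in\mathcal Y$. On each round:
>
> 1. If $y$ is outside its protected cell, restore it to that cell.
> 2. Draw a decision from $p$, where $p_i\propto e^{y_i}-1$.
> 3. Observe $\ell$ and set $y_i\leftarrow(y_i-\eta\ell_i+\theta)_+$, where $\theta$ is the unique number that puts the result in $\mathcal Y$.
> 4. Protect the index of the new cell.

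**Lemma 2:** There are a step size and a partition into at most $2^b$ cells such that, for every loss sequence, every choice of at most $k$ perturbations and every $u\in\mathcal U_r$,
$$\sum_{t=1}^T\langle\ell_t,p_t-u\rangle\le C\sqrt{T(r+k\psi)}.$$

*Proof:* See Appendix B. ∎

Replaced decisions add at most $2k$, and the regret never exceeds $2T$. In the finite game, it follows that
$$R(T,k,b)\le C\min\{T,\sqrt{rT}+k+\sqrt{kT\psi}\}.\tag{3}$$

### C. Lipschitz Losses

Consider the tree of dyadic subcubes of $[0,1]^d$, down to depth $\lceil\log_2T\rceil$. Each internal cube $Q$ runs Algorithm 1 on its $N=2^d$ children, with $r=\ln N$. Let $P_Q$ be uniform on $Q$ if $Q$ is a leaf. Otherwise, let $P_Q$ be the mixture of the children's distributions under the current weights at $Q$. The player samples from the distribution at the root.

At depth $i$, the loss assigned to a child $Q'$ of $Q$ is
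$$\frac{\langle\ell,P_{Q'}\rangle-\ell(\text{center of }Q)}{\sqrt d\,2^{-i}}\in[-1,1].$$
Let $L$ be the largest integer with $8N^L\le b$, or $L=0$ if $b<8$. Give each cube at depth $i$ exactly $4(N-1)(L-i)_+$ protected bits. This uses no bits if $L=0$. Otherwise it uses at most
$$4(N-1)N^L\sum_{j\ge1}jN^{-j}\le8N^L\le b.$$

Lemma 2 holds for every realized loss sequence. Hence, for each child $Q'$ of a cube $Q$ at depth $i$,
$$\sum_t\langle\ell_t,P_{Q,t}-P_{Q',t}\rangle\le C_d\,2^{-i}\big(\sqrt T+4^{-(L-i)_+}\sqrt{kT}\big).$$
Add these inequalities along the path to a leaf containing a given point $x$. The leaf's total loss exceeds that of $x$ by at most $\sqrt d$. Also,
$$\sum_i2^{-i}4^{-(L-i)_+}\le3\cdot2^{-L}\le C(1+b)^{-1/d}.$$
Replaced decisions cost at most $k\sqrt d$. The resulting bound holds against every point, and hence against every distribution:
$$R(T,k,b)\le C_d\big(\sqrt T+k+\sqrt{kT}(1+b)^{-1/d}\big).\tag{4}$$

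We next show that no other use of the protected bits improves the order of (2), (3) or (4).

## IV. MINIMAX EXPECTED REGRET ANALYSIS

In this section, we state the main theorem, develop two general lower bounds, and apply them to the three games.

**Theorem 1:** Let $T\ge1$, $0\le k\le T$ and $b\ge0$ be integers. Under the protocol of Section II, the following hold.

(a) In the convex game, with universal constants,
$$R(T,k,b)\asymp\sqrt T+k+\sqrt{kT\,2^{-b/d}}.$$

(b) In the finite game, with universal constants and $\psi$ as in (1),
$$R(T,k,b)\asymp\min\{T,\ \sqrt{rT}+k+\sqrt{kT\psi}\}.$$

(c) In the Lipschitz game, with constants depending only on $d$,
$$R(T,k,b)\asymp\sqrt T+k+\sqrt{kT}\,(1+b)^{-1/d}.$$

*Remark 2:* The three summands are the costs of learning, of corrupted decisions and of corrupted memory. In the lower bounds, the adversary's power to replace decisions is needed only for the summand $k$.

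### A. Mixtures of Continuation Games

We work in a *linear game*. It consists of a compact convex set $G=-G\subset\mathbb R^N$ of loss vectors, a compact set $U\subset\mathbb R^N$ of comparators, and a bounded measurable feature map $\phi$ from decisions to $\mathbb R^N$. The regret against $u$ is $\sum_t\langle g_t,\phi(X_t)-u\rangle$. Our bounds will not depend on $\phi$. Fix a $b$-bit player, and let $R>0$ be an upper bound on its worst-case expected regret.

Put $\|v\|=\max_{g\in G}\langle g,v\rangle$. For a bounded set $A$, define
$$W_n(A)=\sup_\pi\ \mathbb E\sup_{u\in A}\langle g_1+\dots+g_n,u\rangle,$$
where the $g_i$ are i.i.d. from a symmetric distribution $\pi$ on $G$. Every player has expected loss zero against such losses, so
$$R\ge W_T(U).\tag{5}$$
Taking $\pi$ uniform on a suitable pair $\pm g$ and using Khintchine's inequality gives
$$W_n(\{y,y'\})\ge\|y-y'\|\sqrt{n/8}.\tag{6}$$

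From now on, $t$ counts the *remaining* rounds. Let $V_t(u,j;w)$ be the supremum of the expected regret against $u$ over the last $t$ rounds, starting from state $w$ with at most $j$ perturbations. It is nonnegative because $0\in G$. It is nondecreasing in $j$, and it is Lipschitz in $u$ uniformly in $w$. One perturbation changes the exposed memory to any value, so
$$V_t(u,j;(s,z))\ge V_t(u,j-1;(s,z'))\qquad\text{for all }s,z,z'\text{ and }j\ge1.\tag{7}$$
The opponents may begin with any fixed losses $g_1,\dots,g_n$, where $n\le t$, and no perturbation. If $w'$ is the resulting state, then
$$V_t(u,j;w)\ge\mathbb E\Big[\sum_{i=1}^n\langle g_i,\phi(X_i)-u\rangle+V_{t-n}(u,j;w')\Big].\tag{8}$$

A *mixture* is a finite positive measure $\mu$ on $U\times\{0,\dots,k\}$. We write $|\mu|$ for its mass and set
$$m(\mu)=\int u\,d\mu,\qquad V_t(\mu;w)=\int V_t(u,j;w)\,d\mu,\qquad h_t(\mu)=\inf_wV_t(\mu;w).$$
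Applying (8) with zero losses, and evaluating $V_T$ at the initial state, we get
$$0=h_0(\mu)\le h_1(\mu)\le\dots\le h_T(\mu)\le R|\mu|.\tag{9}$$
If $t$ is uniform on $\mathcal T=\{\lfloor T/2\rfloor+1,\dots,T\}$ and $n\le\lceil T/2\rceil$, telescoping (9) gives
$$\mathbb E\,[h_t(\mu)-h_{t-n}(\mu)]\le2nR|\mu|/T.\tag{10}$$

Call $s$ a *$t$-label* of $\mu$ if $\inf_zV_t(\mu;(s,z))=h_t(\mu)$. Every mixture has one, and there are only $2^b$ possible labels. If all budgets in a mixture $\alpha$ are positive, let $\alpha^-$ be the mixture obtained by lowering each of them by one.

**Lemma 3:** Let $\nu$ be a mixture, and let $\mathcal A$ be a family of mixtures of equal mass with positive budgets. Suppose that the mixtures $\nu+\alpha$, $\alpha\in\mathcal A$, share a $t$-label. Then, for $n\le t$,
$$W_n(\{m(\alpha):\alpha\in\mathcal A\})\le\sup_{\alpha\in\mathcal A}\big[h_t(\nu+\alpha)-h_{t-n}(\nu+\alpha^-)\big].$$

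The essential feature is that the common part $\nu$ loses no budget.

*Proof:* By approximation, we may assume that $\mathcal A$ is finite. Denote the right side by $\Delta$, and let $s$ be the common label. Given $\varepsilon>0$, choose states $w_\alpha=(s,z_\alpha)$ with $V_t(\nu+\alpha;w_\alpha)\le h_t(\nu+\alpha)+\varepsilon$. Among these states, let $w$ minimize $V_t(\nu;\cdot)$. By this choice and (7), every $\alpha$ satisfies
$$V_t(\nu+\alpha^-;w)\le V_t(\nu;w_\alpha)+V_t(\alpha;w_\alpha)\le h_t(\nu+\alpha)+\varepsilon.$$

Fix $g_1,\dots,g_n$ with sum $S$. Let $\Lambda$ be the player's expected loss on this sequence, starting from $w$. Integrating (8) against $\nu+\alpha^-$ yields
$$|\nu+\alpha|\,\Lambda-\langle S,m(\nu)\rangle-\langle S,m(\alpha)\rangle\le\Delta+\varepsilon.$$
The first two terms do not depend on $\alpha$. Maximize over $\alpha$, and then average over i.i.d. symmetric losses. The first two terms have mean zero, and $-S$ has the same law as $S$. Letting $\varepsilon\to0$ finishes the proof. ∎

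### B. A Lower Bound at One Scale

**Lemma 4:** Let $1\le k\le T$ and $n=\lceil T/(2k)\rceil$. For every probability distribution $\Pi$ on $U$, there is a set $A$ with $\Pi(A)\ge2^{-b-1}$ and $W_n(A)\le6R/k$.

*Proof:* Independently draw $u\sim\Pi$, a uniform $t\in\mathcal T$ and a uniform $j\in\{1,\dots,k\}$. Let $\Delta=h_t(\delta_{(u,j)})-h_{t-n}(\delta_{(u,j-1)})\ge0$. Telescoping in $j$, and using (10) and $n\le T/k$, gives $\mathbb E\Delta\le3R/k$.

Fix $(t,j)$ for which this bound holds conditionally. By Markov's inequality, $\Delta\le6R/k$ on a set of comparators of probability at least $1/2$. A subset $A$ of probability at least $2^{-b-1}$ shares a label. Apply Lemma 3 with $\nu=0$. ∎

*Remark 3:* For the uniform distribution on the ball, $A$ has diameter at least $2^{-(b+1)/d}$. By (6), this gives $R\ge c\sqrt{kT\,2^{-2b/d}}$, which leaves a factor of two in the number of bits. The next theorem removes that gap.

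### C. A Lower Bound at Many Scales

**Theorem 2:** Let $K=-K$ be a convex body in a $D$-dimensional subspace $E$, and suppose that $u_0+K\subset U$. Suppose also that, for every $\theta>0$, the set $B=\{v\in E:\|v\|\le1\}$ is covered by at most $\exp(8D/\sqrt\theta)$ translates of $\theta K$. Then, for $1\le k\le T$,
$$\max\{R,k\}\ge c\sqrt{kT\,2^{-b/D}}.$$

*Proof:* Since $R$ is any upper bound, we may assume $R\ge k$. Put $\rho=R^2/(kT)\ge k/T$. We must show that $\rho\ge c\,2^{-b/D}$, so we may assume $\rho<1$.

*1) A random mixture.* Let $M\ge1$ be the least integer with $\rho2^{M^2}\ge1$. Define
$$a_l=\rho\,2^{l^2}\quad(0\le l<M),\qquad a_M=1,\qquad A_l=\sum_{i=0}^la_i,\qquad n_l=\Big\lceil\frac{a_lT}{2k}\Big\rceil.$$
We have $A_l\le2a_l$ for $l<M$, and $A_M\le3$. Since $a_lT/k\ge1$, we also have $n_l\le a_lT/k$. Moreover, $n_l\le\lceil T/2\rceil$.

Let $\beta$ be the law of $(u_0+v,k)$ for $v$ uniform on $K$. Independently and uniformly, draw $v_0,\dots,v_M\in K$, budgets $j_0,\dots,j_M\in\{1,\dots,k\}$, and $t\in\mathcal T$. Set
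$$\mu=\beta+\sum_{l=0}^Ma_l\,\delta_{(u_0+v_l,\,j_l)},\qquad|\mu|\le4.$$
Let $\mu^l$ be $\mu$ with $j_0,\dots,j_l$ each lowered by one, and let $\mu^{-1}=\mu$. Define
$$\Delta_l=h_t(\mu)-h_{t-n_l}(\mu^l)\ge0.$$

*2) The cost of lowering one budget.* We claim that
$$\mathbb E\,[h_t(\mu^{i-1})-h_t(\mu^i)]\le4Ra_i/k.\tag{11}$$
Condition on everything except $(v_i,j_i)$. Let $\nu$ be $\mu^i$ without its $i$th atom, and put $u=u_0+v_i$. The average over $j_i$ telescopes to
$$\frac{h_t(\nu+a_i\delta_{(u,k)})-h_t(\nu+a_i\delta_{(u,0)})}k\le\frac{h_t(\nu+a_i\delta_{(u,k)})-h_t(\nu)}k.$$
The pair $(u,k)$ has law $\beta$, and $\beta\le\nu$. Hence, for every state $w$,
$$\mathbb E_u\,h_t(\nu+a_i\delta_{(u,k)})\le V_t(\nu;w)+a_iV_t(\beta;w)\le(1+a_i)V_t(\nu;w).$$
Taking the infimum over $w$ and using $h_t(\nu)\le4R$ proves (11).

Summing (11) over $i\le l$ and applying (10) to $\mu^l$ gives
$$\mathbb E\Delta_l\le\frac{4RA_l}k+\frac{8Rn_l}T\le\frac{20Ra_l}k.$$

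*3) A large set with one label.* By Markov's inequality and a union bound, with probability at least $1/2$,
$$\Delta_l\le80\cdot2^lRa_l/k\qquad\text{for all }l.\tag{12}$$
Fix $t,j_0,\dots,j_M$ for which (12) has conditional probability at least $1/2$. For some label $s$, the set $\Gamma\subset K^{M+1}$ of vectors $v$ that satisfy (12) and whose mixture has label $s$ obeys
$$\Pr(\Gamma)\ge2^{-b-1}.\tag{13}$$
The functions defining $\Gamma$ are continuous in $v$, so $\Gamma$ is compact.

Suppose that $v,v'\in\Gamma$ agree in all coordinates above $l$. Apply Lemma 3 with $\nu$ equal to $\beta$ plus their common atoms above $l$. Together with (6) and (12), this gives
$$\Big\|\sum_{i\le l}a_i(v_i-v_i')\Big\|\le\frac{80\cdot2^lRa_l/k}{\sqrt{a_lT/(16k)}}=320\cdot2^l\sqrt{\rho a_l}=:\gamma_l.\tag{14}$$

*4) The volume of this set.* Fix the coordinates above $l$. By (14), the values of $a_lv_l$ that occur in $\Gamma$ lie in one translate of $A_{l-1}K+\gamma_lB$, where $A_{-1}=0$. With volumes taken in $E$, put
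$$\sigma_l=\Big(\frac{\operatorname{vol}(A_{l-1}K+\gamma_lB)}{\operatorname{vol}K}\Big)^{1/D}.$$
Integrating over $v_0,v_1,\dots,v_M$ in that order, and using $a_M=1$, we obtain
$$\Pr(\Gamma)^{1/D}\le\prod_{l=0}^M\frac{\sigma_l}{a_l}=\sigma_0\prod_{l=1}^M\frac{\sigma_l}{a_{l-1}}.\tag{15}$$

The covering hypothesis with $\theta=1$ gives $\sigma_0\le320e^8\rho$. For $1\le l\le M$, we have $a_{l-1}=\rho2^{(l-1)^2}$ and $a_l\le\rho2^{l^2}$. Therefore
$$\frac{\gamma_l}{a_{l-1}}\le160\cdot2^{3l-l^2/2},\qquad\frac{A_{l-1}}{a_{l-1}}\le1+2^{4-2l}.$$
Covering $\gamma_lB$ by translates of $2^{-l}a_{l-1}K$ now gives
$$\frac{\sigma_l}{a_{l-1}}\le\big(1+2^{4-2l}+2^{-l}\big)\exp\Big(8\sqrt{160\cdot2^{4l-l^2/2}}\Big).$$
The product of the right sides over all $l\ge1$ converges to a universal constant. Thus (13) and (15) give $2^{-(b+1)/D}\le C\rho$, as required. ∎

### D. Proof of Theorem 1

The upper bounds are (2)–(4). For the lower bounds, fix any $b$-bit player with worst-case expected regret at most $R$. The terms containing $kT$ vanish when $k=0$, so we assume $k\ge1$ when treating them. We need two facts about the simplex.

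**Lemma 5:** Let $G=[-1,1]^N$ and $U=\mathcal U_r$, where $\ln2\le r\le\ln N$.

(a) The hypotheses of Theorem 2 hold with $D=N-1$. Also, $W_T(U)\ge c\sqrt T$.

(b) Let $14\le x\le r$ and $q=\lceil Ne^{-x}\rceil$. There is a distribution $\Pi$ on $U$ such that every $A$ with $\Pi(A)\ge2^{-q}$ satisfies $W_n(A)\ge c\min\{n,\sqrt{nx}\}$ for all $n$.

*Proof:* See Appendix C. ∎

*The summand $k$.* The opponents perturb the first $k$ rounds and use zero losses afterwards. In the convex and Lipschitz games, they use $\ell(x)=x_1$ and force a decision with $x_1=1$. In the finite game, they use $\ell=(1,-1,\dots,-1)$ and force the first action. Comparing with the origin in the convex game, and with the uniform distribution in the other two, gives
$$R\ge k/2.\tag{16}$$

*The convex game.* Restrict Nature to linear losses. Take $\phi(x)=x$, and let $G$, $U$ and $K$ all be the unit ball. Then (5) and (6) give $R\ge\sqrt{T/2}$. Since $(1+2/\theta)^d\le\exp(d\sqrt{2/\theta})$, Theorem 2 applies with $D=d$. Together with (16), this proves (a).

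*The finite game.* Take $\phi(i)=e_i$. If $r\ge14$, use (5) and Lemma 5(b) with $x=r$ and $A=U$. If $r<14$, use (5) and Lemma 5(a). In both cases, $R\ge c\min\{T,\sqrt{rT}\}$.

Now let $x=\min\{r,\ln(N/(b+1))\}$.

- *Case 1: $x\ge14$.* Then $q\ge b+1$ and $\psi\le2x$. The set provided by Lemma 4 meets the condition of Lemma 5(b), so $R\ge c\min\{T,\sqrt{kTx}\}$.
- *Case 2: $x<14$.* Then $\psi\le15\cdot2^{-b/(N-1)}$. Theorem 2, Lemma 5(a) and (16) give $R\ge c\sqrt{kT\psi}$.

These bounds and (16) prove (b).

*The Lipschitz game.* For an integer $n\ge2$, divide $[0,1]^d$ into $N=n^d$ equal cubes. Let $f_i(x)$ be the distance from $x$ to the complement of the $i$th cube in $\mathbb R^d$. The mean of $f_i$ on that cube is $\tau=c_d/n\le1$. For every $g\in[-1,1]^N$, the function $\sum_ig_if_i$ is 1-Lipschitz.

A distribution that spreads mass $u_i$ uniformly over the $i$th cube has the same divergence from uniform as the vector $u$. Its expected loss is $\tau\langle g,u\rangle$. With $\phi=(f_1,\dots,f_N)/\tau$, we obtain the linear game of Lemma 5 with radius $\ln2$, in which the player's regret is at most $R/\tau$.

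Taking $n=2$ and using (5) gives $R\ge c_d\sqrt T$. Taking $n=\lceil(b+2)^{1/d}\rceil$ ensures $b\le N-1$, so Theorem 2 gives $R+\tau k\ge c\tau\sqrt{kT}$. Since $n\le4(1+b)^{1/d}$, combining this with (16) proves (c). ∎

### E. The Number of Bits That Must Be Protected

In the convex and Lipschitz games, even unlimited protected memory leaves regret of order $\sqrt T+k$. Theorem 1 determines when this level is reached.

**Corollary 1:** Let $1\le k\le T$ and $k_*=\min\{k,T/k\}$. Consider the goal $R(T,k,b)\le\lambda(\sqrt T+k)$.

(a) In the convex game, for every $\lambda\ge C$, the choice $b=\lceil d\log_2k_*\rceil$ suffices, and $b\ge d\log_2k_*-C_\lambda d$ is necessary.

(b) In the Lipschitz game, for every $\lambda\ge C_d$, the choice $b=\lceil k_*^{d/2}\rceil$ suffices, and $1+b\ge c_{\lambda,d}\,k_*^{d/2}$ is necessary.

*Proof:* The ratio $\sqrt{kT}/(\sqrt T+k)$ lies between $\sqrt{k_*}/2$ and $\sqrt{k_*}$. Substitute this into Theorem 1. ∎

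The demand for protection thus peaks near $k=\sqrt T$. Beyond that point, corrupted decisions increasingly mask the cost of corrupted memory.

## V. CONCLUSION

We have determined, up to constants, how regret trades off against error-free memory in three online games whose opponents can read the player's state. Protecting a quantized state is order-optimal in all three. The cost of exposed memory falls exponentially in $b$ for convex losses, but only polynomially for general Lipschitz losses.

We have not optimized the constants, and the one obtained in Theorem 2 is very small. Our algorithms also use $k$ to set their step sizes. The best guarantee for unknown $k$, and the value of protected bits that are also secret, are not determined here.

## APPENDIX A: PROOF OF LEMMA 1

(a) Counting by the size $j$ of the support, the number of vectors is
$$\sum_j2^j\binom Nj\binom{\lfloor q\rfloor}j\le\sum_j\frac{(2Nq)^j}{(j!)^2}\le e^{2\sqrt{2Nq}}.$$

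(b) By the Paley–Zygmund inequality and symmetry, a sum of $m$ signs is at least $\sqrt m/2$ with probability at least $3/32>1/11$. Split the $n$ signs into $h=\min\{n,\lfloor\log_{11}J\rfloor\}$ blocks, each of length at least $n/(2h)$. Then $\Pr(Z_1\ge\sqrt{nh/8})\ge11^{-h}\ge1/J$. Hence $Y=\max_iZ_i$ reaches this level with probability at least $1-1/e$.

For $a>0$, we have $\Pr(Y\le-a)=\Pr(Z_1\ge a)^J\le\frac12\Pr(Y\ge a)$. Therefore $\mathbb EY\ge\frac12\mathbb EY_+\ge c\sqrt{nh}$. ∎

## APPENDIX B: PROOF OF LEMMA 2

*1) One update.* The sum $\sum_i\Phi((y_i-\eta\ell_i+\theta)_+)$ is continuous in $\theta$, ranges from $0$ to $\infty$, and is strictly increasing where it is positive. Hence $\theta$ is well defined.

Put $\theta_0=\eta\langle\ell,p\rangle-18\eta^2$ and $\zeta_i=\theta_0-\eta\ell_i$. Then $|\zeta_i|\le3\eta\le1$, so $\Phi(\zeta_i)\le9\eta^2$. We have
$$\Phi((y_i+\zeta_i)_+)\le\Phi(y_i+\zeta_i)=\Phi(y_i)+(e^{y_i}-1)\zeta_i+e^{y_i}\Phi(\zeta_i).$$
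Let $Z=\sum_i(e^{y_i}-1)\ge N$. The sum of the right sides is at most $N-18\eta^2Z+9\eta^2(Z+N)\le N$. Thus $\theta\ge\theta_0$, and the new state $y'$ satisfies
$$\eta\langle\ell,p-u\rangle\le\langle y'-y,u\rangle+18\eta^2.\tag{17}$$

Since $\Phi(y_i)\ge y_i^2/2$, every $y\in\mathcal Y$ has $\sum_iy_i\le\sqrt2N$. It follows that $N^{-1}\sum_ie^{y_i}\le4$. For $u\in\mathcal U_r$, the variational formula for relative entropy gives
$$0\le\langle y,u\rangle\le r+\ln4\le3r.\tag{18}$$

*2) The partition.* Partition $\mathcal Y$ by the integer vector $m=\lfloor y/\varepsilon\rfloor$. A move within a cell changes $\langle y,u\rangle$ by at most $\min\{\varepsilon,3r\}$. We choose $\varepsilon$ so that this is at most $C\psi$ and there are at most $2^b$ cells. Let $D=N-1$.

- *Case 1: $b<5D$.* Choose $\varepsilon>0$ with $\Phi(\varepsilon)=68(N/(b+1))^2$. By convexity, $\sum_im_i\le N/\Phi(\varepsilon)$. If $b=0$, there is therefore one cell. If $b\ge1$, Lemma 1(a) bounds the number of cells by $\exp(2b\sqrt{2/17})\le2^b$. Since $\varepsilon\le C\ln(2+N/(b+1))$ and $2^{-b/D}\ge1/32$, we have $\min\{\varepsilon,3r\}\le C\psi$.

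- *Case 2: $b\ge5D$.* Choose $\varepsilon=32\cdot2^{-b/D}$, so that $\varepsilon\le1$ and $\varepsilon\le C\psi$. No point of $\mathcal Y$ exceeds another in every coordinate. Hence the map $m\mapsto m-(\min_im_i)\mathbf 1$ is injective on nonempty cells. Its values are nonnegative integer vectors with a zero coordinate and sum at most $\sqrt2N/\varepsilon\le3D/\varepsilon$. Their number is at most
$$N\binom{\lfloor3D/\varepsilon\rfloor+D}D\le2^D(4e/\varepsilon)^D\le2^b.$$

*3) Summation.* Put $\Lambda=3r+k\min\{\varepsilon,3r\}$. By (17) and (18),
$$\sum_t\langle\ell_t,p_t-u\rangle\le\Lambda/\eta+18\eta T.$$
If $\Lambda\le T/18$, the choice $\eta=\sqrt{\Lambda/(18T)}$ bounds this by $2\sqrt{18\Lambda T}$. Otherwise, the trivial bound $2T$ is already smaller than that quantity. ∎

## APPENDIX C: PROOF OF LEMMA 5

(a) Here $\|\cdot\|$ is the $\ell_1$ norm. Let $u_0$ be uniform, let $E=\{v:\sum_iv_i=0\}$, and let $K=\{v\in E:\|v\|_\infty\le1/N\}$. Every element of $u_0+K$ is a probability vector with entries at most $2/N$, so it lies in $\mathcal U_{\ln2}$. The set $K$ contains a vector of $\ell_1$ norm at least $2/3$, so (6) gives $W_T(U)\ge c\sqrt T$.

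For $v\in B$, round each coordinate of $2Nv/\theta$ toward zero. The result has $\ell_1$ norm at most $2N/\theta$. By Lemma 1(a), there are at most $\exp(4N/\sqrt\theta)\le\exp(8D/\sqrt\theta)$ possible results. Two vectors with the same result differ by an element of $\theta K$. This gives the required covering.

(b) Since $Ne^{-x}\ge1$, we have $H:=\lfloor N/q\rfloor\ge e^x/4$. Take $q$ disjoint groups of $H$ actions, and choose one action uniformly from each group, independently. Let $\Pi$ be the law of the uniform distribution on the chosen actions. That distribution has divergence $\ln(N/q)\le r$, so it lies in $U$.

Put $J=\lceil H/256\rceil$, so that $\ln J\ge x/2\ge7$. We choose $u^1,\dots,u^J\in A$ successively from the support of $\Pi$. At each stage, the previous choices occupy less than a $2^{-8}$ fraction of every group. The probability that a draw from $\Pi$ reuses more than $q/4$ actions is therefore less than $2^q2^{-2q}\le\Pi(A)$. We can thus choose $u^i$ with mass at least $3/4$ on its set $F_i$ of previously unused actions.

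On each round, give all actions of $F_i$ a common fair sign, independently over $i$, and give all other actions loss zero. Let $Z_i$ be the sum of the $n$ signs assigned to $F_i$. Every $u^i$ is supported on $F_1\cup\dots\cup F_J$. Selecting the index with the largest $Z_i$ gives
$$W_n(A)\ge\mathbb E\Big[\tfrac34\max_iZ_i+\tfrac14\min_iZ_i\Big]=\tfrac12\,\mathbb E\max_iZ_i.$$
Lemma 1(b) completes the proof. ∎
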